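# On the Exact Node Complexity of Partially Specified Tree Automata in Recursive Neural Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Gori, Küchler, and Sperduti showed that a frontier-to-root tree automaton with output (FRAO) having $m$ states, $l$ labels, and maximum rank $N$ fits into a recursive network with four computational layers and $O(\sqrt{M\log(lm)/\log M})$ threshold units, where $M=lm^N$. We replace $M$ by the number $S$ of rules actually specified, wherever they lie in the transition table. We also remove one layer and determine the leading constant at every depth. Under mild growth conditions, the node complexity with $d\ge3$ layers is**

$$(2+o(1))\sqrt{\frac{d-1}{d-2}\cdot\frac{S\log(lm)}{\log S}},$$

**whereas two layers require $S^{1-o(1)}$ units. If the network must also detect missing rules and apply a default, the node complexity is $\Theta(\sqrt{S\log(lmM/S)/\log M})$, and three layers again attain it. The networks can be constructed in expected polynomial time.**

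***Index Terms*—Hashing, node complexity, partial automata, recursive neural networks, threshold circuits, tree automata.**

## I. Introduction

A recursive neural network processes a labeled tree by applying one feedforward network at every node, from the leaves upward. A tree automaton does the same with a table of rules, so it is natural to ask how many units can replace the table. For sequences this question was studied by Alon *et al.* [2] and by Horne and Hush [3]. For trees, Gori, Küchler, and Sperduti [1] obtained

$$O\left(\sqrt{M\log(lm)/\log M}\right),\qquad M=lm^N,\tag{1}$$

with four computational layers, and a lower bound of the same order. With three layers they obtained $O(\log(lm)\sqrt M)$ and asked whether the construction can be improved. We return to the problem for two reasons.

1) *Theoretical Interest:* an order of magnitude does not show what an additional layer is worth. We want the least depth at which the optimal order is reached, and the exact saving from each further layer.
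2) *Application Perspectives:* prior knowledge usually comes as a list of $S$ rules, with $S$ far below $M$. The size of the network should depend on the length of this list, without any assumption on its structure.

The bound (1) rests on the theory of threshold circuits of Nechiporuk [4] and Lupanov [5]. For total Boolean functions of $n$ variables, this theory gives the order $\sqrt{2^n/n}$ at depth four and the asymptotic value $2\sqrt{2^n/n}$ at unrestricted depth. The three layers construction of [1] uses the telescopic technique of Siu *et al.* [6]. Applied to a list of $S$ rules, it gives $O(\log(lm)\sqrt S)$ units.

For partial functions, the closest work we know is by Sakurai [7], who studied four-layer circuits with one output on sets of $S$ points in $\mathbb R^n$. For small $n$, his upper and lower bounds have the constants $4$ and $\sqrt6$ in front of $\sqrt{S/\log S}$. Later work on memorization by threshold networks [8], [9] gives bounds up to logarithmic factors.

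We show that the counting bound is attained, constant included, at every depth $d\ge3$ and on *every* set of $S$ Boolean points of dimension $S^{o(1)}$. At depth four the constant is $\sqrt6$. This determines the node complexity of partial automata. The same construction also rejects unspecified configurations at an optimal cost in order of magnitude.

Several ingredients are borrowed. Storing logarithmically many bits in one weight goes back to [4], [5]; see also Maass [10]. Cancellation among saturated units appears in [6] and [11]. We use universal hashing [12], and the data-structure device of turning a table of stored bits into a membership filter [13], [14]. Our contribution is a matching of units to hash buckets that spends one unit per bucket and output bit, together with a schedule that lets every pair of hidden layers store its own share of the rules.

Section II fixes the model. Section III gives the constructions and Section IV the lower bounds. Section V considers longer state codes.

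## II. Background

Logarithms are binary, $[k]=\{0,\dots,k-1\}$, and $\langle A\rangle$ is $1$ if the statement $A$ holds and $0$ otherwise.

### A. Tree Automata

Let $l,m\ge2$ and $N\ge1$. As in [1], trees are padded to rank $N$: each node has a label in $[l]$ and $N$ ordered subtrees, any of which may be empty. A *configuration* is a tuple $(u,q_1,\dots,q_N)\in[l]\times[m]^N$.

*Definition 1:* A *partial FRAO* consists of a frontier state in $[m]$, a set $\mathcal D$ of configurations, and functions $\delta:\mathcal D\to[m]$ and $\omega:\mathcal D\to[l]$. It has $|\mathcal D|$ *rules*.

The empty tree receives the frontier state. A node labeled $u$ whose subtrees have states $q_1,\dots,q_N$ receives the state $\delta(u,q_1,\dots,q_N)$ and the output $\omega(u,q_1,\dots,q_N)$. A tree is *admissible* if this process meets only configurations in $\mathcal D$.

A *default completion* assigns one fixed state and one fixed output, for example a rejecting sink and an error symbol, to all configurations outside $\mathcal D$. Every tree is then admissible. The automata of [1] are those with $|\mathcal D|=M$.

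### B. Recursive Neural Networks

A unit outputs $\langle a\ge0\rangle$, where its net input $a$ is an affine function of its incoming signals. In a network with $d$ computational layers, a unit may read the inputs and all earlier layers, as in [1]. Layer $d$ consists of the state units and the output label units. The remaining units are *hidden*. Hidden layers may be empty, and inputs are not counted as units.

At a tree node, the network reads the binary code of the label and the state vectors of the $N$ subtrees. A fixed vector stands for the empty tree. The network *implements* an automaton if it produces the binary code of the correct output at every node of every admissible tree.

### C. Encoding by Boolean Functions

Except in Section V, networks have $\lceil\log m\rceil$ state units, as in [1]. They therefore have

$$n=\lceil\log l\rceil+N\lceil\log m\rceil\ \text{ inputs and }\ y=\lceil\log l\rceil+\lceil\log m\rceil\ \text{ outputs.}$$

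Let $K_d$ be the least number of units that suffices to implement every partial FRAO with at most $S$ rules in $d$ layers. Let $K_d^*$ be the corresponding number for default completions, so that $K_d^*\ge K_d$. Put

$$\Lambda=\frac{S\log(lm)}{\log S},\qquad \Lambda^*=\frac{S\log(lmM/S)}{\log M},\qquad \gamma_d=2\sqrt{\frac{d-1}{d-2}}.$$

All asymptotic statements about automata assume

$$S\to\infty,\qquad \max(l,m)\le S\le M,\qquad \log N=o(\log S),\tag{2}$$

and are uniform in $d$. For $S=M$ the last two conditions hold automatically. Under (2), $n$ and $y$ are $S^{o(1)}$, while $\Lambda$ and $\Lambda^*$ lie between $S^{1-o(1)}$ and $2S$.

## III. Upper Bounds

We say that a collection of units *represents* a function on $\{0,1\}^n$ if the function equals an affine combination of their outputs at every input. Represented functions can be added without using another layer. For $\xi\in\{0,1\}^n$, let $e=e(\xi)\in[2^n]$ be the integer with binary expansion $\xi$.

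### A. Background Knowledge

If $A$ takes values in $[k]$, every function of $A$ is an affine combination of the signals $\langle A\ge b\rangle$:

$$\alpha(A)=\alpha(0)+\sum_{b=1}^{k-1}\bigl(\alpha(b)-\alpha(b-1)\bigr)\langle A\ge b\rangle.\tag{3}$$

The next lemma is the two-level telescopic construction of [6], with a switch added.

*Lemma 1 (Telescopic):* Let $\phi:[2^n]\to\{-1,0,1\}$ change its value at most $J$ times. Let $\chi$ be a $\{0,1\}$-valued function represented by first-layer units, possibly the constant $1$. Then $\chi\,\phi(e)$ can be represented by adding $O(\sqrt J+1)$ units to the first two layers.

*Proof:* By taking a difference, we may assume that $\phi$ is $\{0,1\}$-valued. Let $a$ be the least positive even integer with $a^2\ge J$. List the points $\tau$ with $\phi(\tau)\ne\phi(\tau-1)$ in increasing order, and pad the list with $2^n$ to obtain $\tau_0,\dots,\tau_{a^2-1}$. Then

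$$\phi(e)=\phi(0)\pm\sum_i(-1)^i\langle e\ge\tau_i\rangle.$$

Place the units $\langle e\ge\tau_{ka}\rangle$, $1\le k<a$, in the first layer, and let $b$ be the number of them that fire. Split the sum into consecutive groups of $a$ terms, numbered from $0$. Every group other than group $b$ contributes zero. By (3), $\tau_{ba+i}$ is represented in the first layer for each $i\in[a]$. The second-layer units $\langle e-\tau_{ba+i}-2^n(1-\chi)\ge0\rangle$ therefore supply the terms of group $b$, multiplied by $\chi$. □

### B. Storing a Partial Boolean Function

*Lemma 2 (Storage):* Let $S\to\infty$, $x=\log S$, $\log n=o(x)$, $1\le y\le3x$, and $d\ge3$. Let $D\subseteq\{0,1\}^n$ have at most $S$ points, and let $f:D\to\{0,1\}^y$.

(a) There is an extension $\hat f:\{0,1\}^n\to\{0,1\}^y$ of $f$ whose components are all represented by one collection of at most $(\gamma_d+o(1))\sqrt{yS/x}$ units in $d-1$ layers.

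(b) Suppose that $g\ge0$ of the components are marked, and that $X\subseteq\{0,1\}^n\setminus D$ satisfies $|X|\le\min(2^gS,S^{6/5})$. Then $\hat f$ can be chosen so that, in addition, at most $9S$ points of $X$ have all marked components equal to $1$.

*Proof:* We first construct a random function $F$ that agrees with $f$ on most of $D$. We then realize $F$ by a network and repair the exceptions.

*Step 1: Addresses.* Set

$$h=\min(d-1,\lfloor x\rfloor),\qquad Z=\binom h2,\qquad B=\left\lfloor\frac{\sqrt S}{n^2x}\right\rfloor,$$

$$s=\lfloor\log B-13\log x\rfloor,\qquad t=\lceil s^{2/3}\rceil,\qquad\lambda=s-2t,$$

$$\rho=\left\lceil\left(\frac S{yZ\lambda}\right)^{1/4}\right\rceil,\qquad R=\rho^2,\qquad H=yR,\qquad P=\lambda ZR.$$

Both $s$ and $\lambda$ are at most $x/2$ and are asymptotic to $x/2$. Further, $\rho=S^{1/4+o(1)}$, and $B$ and $P$ are $S^{1/2+o(1)}$. For large $S$ we have $\rho\le B\le P$ and $S\le HP=(1+o(1))S$.

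Choose integers $\eta_0\le\dots\le\eta_{H-1}=2^n-1$, and define the *page* $p(\xi)$ as the least $v$ with $e(\xi)\le\eta_v$. Since $HP\ge S$, we can do this so that each page contains at most $P$ points of $D$.

Let $\mathcal Z$ be the set of the $Z$ pairs $(i,k)$ with $1\le i<k\le h$. Choose independently and uniformly three vectors $a_1,a_2,a_3\in[B]^n$ and two maps

$$\beta_1:[B]\to\mathcal Z\times[\rho],\qquad\beta_2:[B]\to[\rho].$$

Put $c_i(\xi)=(a_i\cdot\xi)\bmod B$. Two distinct points differ by $\pm1$ in some coordinate, so they agree under $c_i$ with probability exactly $1/B$.

Write $\beta_1(c_1(\xi))=(\zeta,\nu_1)$ and $\nu=\rho\nu_1+\beta_2(c_2(\xi))\in[R]$. We call $\zeta$ the *zone* of $\xi$ and $\nu$ its *slot*. Distinct points with the same page, zone, and slot are *mates*.

*Step 2: Words.* Call $\xi\in\{0,1\}^n$ *clean* if none of its mates in $D$ agrees with it under $c_1$, $c_2$, or $c_3$. For $i=1,2$, two distinct points agree under $\beta_i\circ c_i$ with probability at most $1/B+1/\rho\le2/\rho$. A collision under any one of the $c_i$ is independent of at least one of these two events. Hence

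$$\Pr[\xi\text{ is not clean}]\le\frac{6P}{B\rho}=S^{-1/4+o(1)}\le S^{-1/5}.\tag{4}$$

Discard a point $\xi\in D$ in each of the following cases:

1) it is not clean;
2) it is clean and has at least $s$ clean mates in $D$;
3) more than $\Delta=x^3P/B$ other points of $D$ on its page agree with it under $c_3$.

Case 3 has probability at most $x^{-3}$ by Markov's inequality. For case 2, count the ordered $t$-tuples of mates of $\xi$ in $D$ such that each of $c_1,c_2$ takes $t+1$ distinct values on the tuple together with $\xi$. Conditioning on $c_1,c_2$ shows that the expected count is at most $P^t(ZR)^{-t}=\lambda^t$. In case 2 the count is at least $(s-t)^t$. This case therefore has probability at most

$$\left(\frac{s-2t}{s-t}\right)^t\le\exp(-t^2/s)\le x^{-3}.$$

Thus the expected number of discarded points is $O(S/x^3)$.

The surviving points with a given page, zone, and slot form a *word*, which may be empty. A word has at most $s$ points, and $c_3$ is injective on it. Its image under $c_3$ meets the images of at most $s\Delta$ other words of the same page.

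*Step 3: Matching.* Choose independent uniform tables $\sigma_{j,r}:[B]\to\{0,1\}$ for $j\in[y]$ and $r\in[R]$. For each page $p$, zone $\zeta$, and component $j$, we construct a permutation $r\mapsto\theta_{j,r}(p,\zeta)$ of $[R]$ that preserves parity.

Fix $p,\zeta,j$ and a parity. In the corresponding *run*, the indices $r$ of that parity are taken in increasing order, and each receives a free slot of the same parity.

If more than $R/x^4$ such slots are free, choose among them, by a fixed greedy rule, a set $I$ whose words have pairwise disjoint images under $c_3$. By Step 2 we can achieve

$$|I|\ge\frac{R}{x^4(s\Delta+1)}\ge\frac{B}{2x^7s\lambda Z}\ge\frac B{x^{11}}\ge2^sx^2.$$

Test the slots of $I$ in order. A slot with word $w$ *passes* if $\sigma_{j,r}(c_3(\xi))=f_j(\xi)$ for all $\xi\in w$ and a fresh coin of success probability $2^{|w|-s}$ succeeds. Stop at the first slot that passes and give it to $r$. If none passes, give $r$ the first free slot. Do the same, without any tests, once at most $R/x^4$ slots are free.

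The table $\sigma_{j,r}$ is independent of the earlier part of its run. The tests are therefore independent, and each passes with probability exactly $2^{-s}$. All of them fail with probability at most $\exp(-x^2)$. The runs have $HZyR=S^{1+o(1)}$ steps altogether, so with probability $1-o(1/S)$ this never happens.

Define $F$ on the whole cube by

$$F_j(\xi)=\sigma_{j,r}(c_3(\xi)),\quad\text{where }\ \theta_{j,r}(p(\xi),\zeta(\xi))=\nu(\xi).\tag{5}$$

If no step fails all its tests, $F$ can differ from $f$ only at discarded points and in the last $R/x^4$ slots of some run. These slots contain at most $2HZy\cdot sR/x^4=O(S/x^3)$ points. The set $E=\{\xi\in D:F(\xi)\ne f(\xi)\}$ thus has expected size $O(S/x^3)$.

For part (b), fix the choices of Step 1 and a clean point $\xi\notin D$. Condition on the outcomes of the tests performed in the run that determines $F_j(\xi)$. This fixes the index $r$ in (5). The entry $\sigma_{j,r}(c_3(\xi))$ occurs in at most one of these tests.

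That test cannot have passed. A passed test for $r$ belongs to the slot of $\xi$, and by cleanliness the word of that slot does not use the entry. The entry is therefore either unconditioned or conditioned on one event of probability $1-2^{-s}$. It equals $1$ with probability at most $\frac12(1-2^{-s})^{-1}$.

Given Step 1, the runs for different $j$ are independent. Together with (4), this shows that a point of $X$ has all marked components of $F$ equal to $1$ with probability at most $2^{1-g}+S^{-1/5}$. The expected number of such points is at most $3S$. By Markov's inequality, with probability at least $1/3$ there are at most $9S$ of them and also $|E|=O(S/x^3)$. Fix such an outcome.

*Step 4: The network.* For $b\in[nB]$, place in the first layer the auxiliary units $\langle a_i\cdot\xi\ge b\rangle$, $i=1,2,3$. For each input bit $\xi_k$, also place there the unit

$$\langle a_1\cdot\xi-b-nB(1-\xi_k)\ge0\rangle=\xi_k\langle a_1\cdot\xi\ge b\rangle.$$

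There are at most $4n^2B\le4\sqrt S/x$ auxiliary units. By (3), they represent $\nu$, every function of $c_3$, every function of $\zeta$, and the product of $e$ with any function of $\zeta$.

Each layer $k=1,\dots,h$ also contains a *bank* of $H$ units, with outputs $o_{k,v}$, $v\in[H]$. A bank is *selecting* if $o_{k,v}=\langle p\le v\rangle$ for all $v$, and *silent* if all its outputs are zero. Bank 1 consists of the units $\langle e\le\eta_v\rangle$, so it is always selecting. For $\alpha:[H]\to\mathbb Z$, set $\alpha(H)=0$ and

$$L_i[\alpha]=\sum_{v\in[H]}\bigl(\alpha(v)-\alpha(v+1)\bigr)o_{i,v}.$$

This equals $\alpha(p)$ when bank $i$ is selecting, and $0$ when it is silent.

For $v=jR+r$, write $\theta_v^{ik}$ for the function $p\mapsto\theta_{j,r}(p,(i,k))$, and put $\pi_v=\sigma_{j,r}\oplus(r\bmod2)$. For $k\ge2$ define

$$\Theta_{k,v}=L_1[\theta_v^{1k}]+\sum_{1<i<k}L_i[\theta_v^{ik}-\theta_v^{1k}],$$

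$$\Gamma_{k,v}=\begin{cases}0,&\text{if }k\text{ is the second entry of }\zeta,\\ 2(\eta_v-e)+1,&\text{if }k\text{ is the first entry of }\zeta,\\ -1,&\text{otherwise.}\end{cases}$$

The auxiliary units represent $\Gamma_{k,v}$. Give unit $v$ of bank $k$ the net input

$$\bigl(\nu-\Theta_{k,v}+\pi_v(c_3)-1\bigr)+W\,\Gamma_{k,v},\tag{6}$$

where the integer $W=S^{O(1)}$ exceeds the absolute value of the bracket for all values of the bank outputs. This net input uses only layers before $k$.

Consider an input with zone $(i,k)$. In every bank other than $1$ and $k$, the value of $\Gamma$ is a nonzero integer and decides the sign of (6). Hence banks $1$ and $i$ are selecting, and all banks other than $1,i,k$ are silent. It follows that $\Theta_{k,v}=\theta_v^{ik}(p)$. Unit $v$ of bank $k$ then outputs $1$, $\pi_v(c_3)$, or $0$, according as $\theta_v^{ik}(p)$ is less than, equal to, or greater than $\nu$.

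Fix $j$, and let $v^*$ be the unit of component $j$ assigned to slot $\nu$. Since the assignment is a permutation that preserves parity,

$$\sum_{r\in[R]}(-1)^ro_{k,jR+r}=\sum_{\theta\in[\nu]}(-1)^\theta+(-1)^\nu\pi_{v^*}(c_3)=\pi_{v^*}(c_3)\oplus(\nu\bmod2)=F_j.$$

Let $\chi$ indicate that the first entry of the zone is at least $2$, and put $\phi_j(e)=\sum_r(-1)^r\langle e\le\eta_{jR+r}\rangle$. Summing over the banks gives, at every input,

$$F_j=\sum_{k=2}^h\sum_{r\in[R]}(-1)^ro_{k,jR+r}-\chi\,\phi_j(e).\tag{7}$$

The function $\phi_j$ takes values in $\{-1,0,1\}$ and changes at most $R$ times. By Lemma 1, $O(y\sqrt R)$ further units represent the last term of (7) for all $j$.

*Step 5: Repair and size.* For each $j$, add to $F_j$ the function that equals $f_j-F_j$ on $E$ and zero elsewhere. As a function of $e$, it changes at most $2|E|$ times. Lemma 1 represents all these corrections with $O(y\sqrt{S/x^3})$ units. The resulting function $\hat f$ equals $f$ on $D$ and $F$ outside $D$, so (b) holds.

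The units outside the banks number

$$O\left(\sqrt S/x+y\sqrt R+y\sqrt{S/x^3}\right)=o\left(\sqrt{yS/x}\right).$$

The banks contain

$$hH=(1+o(1))\sqrt{\frac{h^2}{Z}\cdot\frac{yS}\lambda}=(2+o(1))\sqrt{\frac h{h-1}\cdot\frac{yS}x}$$

units. If $h=d-1$, this is the bound in (a). Otherwise both $h/(h-1)$ and $(d-1)/(d-2)$ are $1+O(1/x)$, and the bound follows as well. □

### C. Networks for Partial Automata

*Theorem III.1 (Insertion of a List of Rules):* We have $K_3=O(\sqrt\Lambda)$. If $lm\to\infty$, then $K_d\le(\gamma_d+o(1))\sqrt\Lambda$ for every $d\ge3$.

*Proof:* Code the states and labels in binary. The rules define a partial Boolean function on at most $S$ points, with $y\le\log(lm)+2\le3\log S$ components. Apply Lemma 2(a) and place the $y$ units $\langle\hat f_j\ge1\rangle$ in layer $d$. Induction on admissible trees shows that the network produces the correct state and output codes. □

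### D. Networks for Automata with a Default Rule

*Theorem III.2 (Insertion with a Default):* We have $K_3^*=O(\sqrt{\Lambda^*})$. If $lm\to\infty$ and $S=M^{1-o(1)}$, then $K_d^*\le(\gamma_d+o(1))\sqrt{\Lambda^*}$ for every $d\ge3$.

*Proof:* Let $f:D\to\{0,1\}^y$ encode the rules, and let $X$ consist of the codes of the remaining configurations. It suffices to represent a Boolean extension $\hat f$ of $f$ and a function $G$ with $G=0$ on $D$ and $G\ge1$ on $X$. Output unit $j$ is then $\langle\hat f_j-G\ge1\rangle$ if the corresponding default bit is $0$, and $\langle\hat f_j+G\ge1\rangle$ if it is $1$.

If $M>S^{6/5}$, then $\Lambda^*\ge S/6$. Take for $G$ the indicator of the complement of $D$, which changes at most $2S$ times as a function of $e$. Lemmas 1 and 2(a) give $O(\sqrt S)$ units in total.

If $M\le S^{6/5}$, append to $f$ a further $g=\lceil\log(M/S)\rceil$ marked components, all equal to $1$ on $D$. We have $y+g\le3\log S$ for large $S$, so Lemma 2(b) applies. Let $X'\subseteq X$ be the set of at most $9S$ points at which all marked components of $\hat f$ equal $1$. A second application of Lemma 2(a), with a single component, represents a Boolean function $\psi$ that is $1$ on $D$ and $0$ on $X'$. Now

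$$G=(1-\psi)+\sum_{j\text{ marked}}(1-\hat f_j)$$

has the required properties. The number of units is at most

$$(\gamma_d+o(1))\sqrt{(y+g)S/\log S}+O\left(\sqrt{S/\log S}\right).$$

Both claims follow from $y+g\le\log(lmM/S)+3$ and $\log M\le\frac65\log S$. □

Taking $S=M$ improves the four layers and three layers theorems of [1] at once.

*Corollary 1:* Every completely specified FRAO has an implementation with three computational layers whose size satisfies (1). If $lm\to\infty$, then $(\gamma_d+o(1))\sqrt{M\log(lm)/\log M}$ units suffice with $d\ge3$ layers.

Taking $N=1$ gives a statement about sequences.

*Corollary 2:* A Mealy machine given by $S\ge\max(l,m)$ transitions and a default transition has a recurrent implementation with three computational layers and $O(\sqrt S)$ units.

*Remarks:* The networks of the two theorems have $O(\Lambda)$ and $O(\Lambda^*)$ connections, respectively. Their weights are integers of $O(\log M)$ bits. The random choices in Lemma 2 succeed with probability at least $1/3$, and success can be checked by enumerating $D$ and $X$. The set $X$ is needed only when $M\le S^{6/5}$, so both constructions take expected time polynomial in $S$.

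## IV. Lower Bounds on the Node Complexity

As in [1]–[4], we compare the number of behaviors of small networks with the number of distinguishable automata. Here the constants must be kept. Weights may be arbitrary real numbers.

We use the classical fact that a set of at most $Q$ points in $\mathbb R^k$ carries at most $2\sum_{i\le k}\binom{Q-1}{i}\le2Q^k$ threshold functions [15].

*Lemma 3 (Number of Behaviors):* Fix at most $Q$ points of $\mathbb R^n$, and let $1\le z\le Q$. Let $U$ be the number of maps from these points to $\{0,1\}^y$ computed by $d$-layer networks with at most $z$ hidden units. Then

$$\log U\le\left(\frac{d-2}{2(d-1)}z^2+nz+y(n+z)\right)\log\frac Qz+4z(z+y).\tag{8}$$

For $d=2$ we also have

$$\log U\le z+y+\bigl(nz+y(n+z)\bigr)\log Q.\tag{9}$$

*Proof:* Pad the network to exactly $z$ hidden units and allow all permitted connections. There are at most $2^z$ sequences of nonzero layer sizes $z_i$. The number of connections between hidden units is $\sum_{i<j}z_iz_j\le\frac{d-2}{2(d-1)}z^2$, and there are $nz+y(n+z)$ other connections.

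Once the behavior of the earlier units is fixed, a unit with $k$ incoming connections has at most

$$2\sum_{i\le k}\binom Qi\le2(Q/z)^k(1+z/Q)^Q\le2(Q/z)^k\exp(z)$$

behaviors. Multiplying over all units gives (8). Using $2Q^k$ instead gives (9). □

*Lemma 4 (Distinguishable Automata):* Let $\mathcal F$ be a family of distinct automata with a common domain $\mathcal D$ and frontier state $0$. Suppose that each contains the $m$ *counter rules*

$$\delta(0,q,0,\dots,0)=(q+1)\bmod m,\qquad\omega(0,q,0,\dots,0)=\langle q=0\rangle.$$

If every member has a $d$-layer implementation with at most $z$ hidden units, then

$$\log U\ge\log|\mathcal F|-m\log(2m)$$

for some set of at most $Q=|\mathcal D|+2m$ input points.

*Proof:* Let $T_0$ be the empty tree. Let $T_{q+1}$ have root label $0$, first subtree $T_q$, and all other subtrees empty. Every member of $\mathcal F$ assigns the state $q$ to $T_q$ for $q\in[m]$.

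For $(u,q_1,\dots,q_N)\in\mathcal D$, form the tree with root $u$ and subtrees $T_{q_1},\dots,T_{q_N}$. Put above it a chain of $m$ nodes labeled $0$, linked through their first subtrees, with all other subtrees empty. The resulting tree is admissible. The output at the node $u$ is $\omega(u,q_1,\dots,q_N)$. Exactly one node of the chain outputs $1$, and its position determines $\delta(u,q_1,\dots,q_N)$.

Given an implementing network, let $\kappa(q)$ be its state vector on $T_q$. There are at most $(2m)^m$ possible maps $\kappa$. For fixed $\kappa$, take as input points the encodings of $\mathcal D$ under $\kappa$, together with $(0,\mathbf v,\kappa(0),\dots,\kappa(0))$ for each of the at most $2m$ state vectors $\mathbf v$. The behavior of the network on these points determines all the outputs considered above, and hence the automaton. The most frequent $\kappa$ gives the claim. □

*Theorem IV.1 (Node Complexity):* Let $S\ge3m$ and $d\ge3$.

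1) If $lm\to\infty$ and $m=o(S)$, then $K_d=(\gamma_d+o(1))\sqrt\Lambda$.
2) We have $K_d^*=\Theta(\sqrt{\Lambda^*})$. If also $lm\to\infty$, $m=o(S)$, and $S=M^{1-o(1)}$, then $K_d^*=(\gamma_d+o(1))\sqrt{\Lambda^*}$.
3) With two layers, $K_2^*\ge K_2\ge S^{1-o(1)}$.

*Proof:* The upper bounds are Theorems III.1 and III.2.

Fix any domain of size $S$ that contains the counter configurations, and let the other $S-m$ rules be arbitrary. Lemma 4 gives

$$\log U\ge(S-2m)\log(lm),\qquad Q=S+2m.\tag{10}$$

Let $0<\varepsilon<1$ and $z=\lfloor(1-\varepsilon)\gamma_d\sqrt\Lambda\rfloor$. Then $n,y=o(z)$ and $\log(Q/z)=(\frac12+o(1))\log S$. Since $\frac{d-2}{2(d-1)}\gamma_d^2=2$, inequality (8) becomes

$$\log U\le\bigl((1-\varepsilon)^2+o(1)\bigr)S\log(lm).$$

This contradicts (10) when $m=o(S)$, which proves 1). For two layers, (9) and (10) give $(z+1)S^{o(1)}\ge S/3$, which proves 3).

For 2), fix a default and the counter rules. Choose $S-m$ further configurations and give them values different from the default. This yields

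$$\binom{M-m}{S-m}(lm-1)^{S-m}\ge\bigl((lm-1)M/S\bigr)^{S-m}$$

distinct completions. Lemma 4 applies with $Q=M+2m\le2M$ and gives

$$\log U\ge(S-m)\log\bigl((lm-1)M/S\bigr)-m\log(2m).\tag{11}$$

Since $S\ge3m$ and $\log(lm-1)\ge\frac34\log(lm)$, the right side is at least $\frac16\Lambda^*\log M$. For $z=\lfloor\sqrt{\Lambda^*}/3\rfloor$ and large $S$, however, (8) gives $\log U\le z^2\log M\le\frac19\Lambda^*\log M$. Hence $K_d^*=\Omega(\sqrt{\Lambda^*})$.

Under the additional assumptions, the right side of (11) is $(1-o(1))\Lambda^*\log M$. For $z=\lfloor(1-\varepsilon)\gamma_d\sqrt{\Lambda^*}\rfloor$ we have $\log(Q/z)=(\frac12+o(1))\log M$, and the computation used for 1) applies unchanged. □

TABLE I. Node complexity under the respective assumptions of Theorem IV.1. For $S=M$, both $\Lambda$ and $\Lambda^*$ equal $M\log(lm)/\log M$.

| Layers | Complete tables, from [1] | $S$ rules | $S$ rules and a default |
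|---|---|---|---|
| 2 | $O(M)$ | at least $S^{1-o(1)}$ | at least $S^{1-o(1)}$ |
| 3 | $O(\log(lm)\sqrt M)$ | $\sim\sqrt{8\Lambda}$ | $\Theta(\sqrt{\Lambda^*})$ |
| 4 | order (1) | $\sim\sqrt{6\Lambda}$ | $\Theta(\sqrt{\Lambda^*})$ |
| $d\ge5$ | order (1) | $\sim\gamma_d\sqrt\Lambda$ | $\Theta(\sqrt{\Lambda^*})$ |
| unrestricted | order (1) | $\sim2\sqrt\Lambda$ | $\Theta(\sqrt{\Lambda^*})$ |

## V. Can a Better State Code Help?

In [1] it was proposed to reduce the network by optimizing the binary code of the states. Theorem IV.1 already allows every such code, and our constructions work with any of them. The choice therefore cannot change the leading term of $K_d$ found there. The same is often true of longer codes.

*Theorem V.1 (Long State Codes):* Suppose that $mN=o(\sqrt\Lambda)$. Then the lower bound in Theorem IV.1, part 1), also holds for networks with any number of state units, provided that at most $2m$ state vectors occur on admissible trees. In particular, this applies to completely specified automata with $N\ge3$.

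*Proof:* Use the family and the value of $z$ from the proof of part 1). The vectors $\kappa(0),\dots,\kappa(m-1)$ are distinct, because the counter distinguishes the corresponding states. Extend them to a list of length $2m$, with repetitions if necessary, that contains every vector which occurs.

Replace each child input by the one-hot code of its first position in the list. The old inputs are linear functions of the new ones, so only weights change. Retain $2m$ state units that separate the distinct vectors in the list, duplicating units if necessary.

The new network has $O(mN+\log l)=o(z)$ inputs and outputs. As in Lemma 4, the automaton is determined by the behavior of this network on at most $S+2m$ fixed points, together with the values of the retained units on the list. These values take $4m^2=o(\Lambda)$ bits, so the comparison with (8) is unaffected.

Finally, for $S=M$ and $N\ge3$ we have $\Lambda\ge M/N$, and so $(mN)^2/\Lambda\le N^3M^{-1/3}\to0$. □

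## VI. Conclusion

The cost of inserting a tree automaton into a recursive threshold network is governed by the number of its rules. With state codes of minimum length, three computational layers are necessary and sufficient for the optimal order, with or without a default rule. For partial automata, each further layer improves only the constant, which decreases from $\sqrt8$ to $2$.

We have not determined the leading constant when $S=O(m)$, or for default completions with $S\le M^{1-\Omega(1)}$. The lower bounds concern threshold units and the state codes described above, and they leave open how much analog units can save.
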